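\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\T}{{\mathrm T}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\nT}[1]{\|#1\|_{\mathbb T}}
\newcommand{\ttls}{{\rm ttls}}
\newcommand{\rttls}{{\rm rttls}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf Perturbation Analysis of the Randomized Total Least Squares Prony Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately the randomized truncated total least squares algorithm (\textsc{Rttls}) of Xie, Wei and Xiang recovers the exponents of a sum of $p$ exponentials from $N$ samples in Gaussian white noise of variance $\sigma^2$. With $l\ge p$ random vectors and no power iteration, the error has the exact order $(\sigma+\sigma^2/\sqrt l\,)N^{-3/2}$ whenever this is below $1/N$ by a polylogarithmic factor. At a fixed noise level, $2p$ Hankel matrix-vector products therefore give the optimal rate, although the underlying low-rank approximation has a relative error of order one. Randomization adds an independent Student-distributed term to the error, whose variance is infinite for $l\le p+1$. For fixed $l$ the algorithm breaks down at $\sigma^2\approx\sqrt N$, while the deterministic method works almost up to $\sigma^2\approx N$. We also give a correction which removes the Student term without further access to the data.
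\end{abstract}

\section{Introduction}

Given real samples
\begin{equation}\label{model}
y_t=\sum_{j=1}^p c_je^{\lambda_jt}+\sigma\varepsilon_t,\qquad t=0,\dots,N-1,
\end{equation}
with independent standard Gaussian $\varepsilon_t$, Prony's problem is to find the complex exponents $\lambda_j$. Write $N=m+n$ and form the linear prediction equations
\begin{equation}\label{LP}
Ax\approx b,\qquad [A,\,-b]=C=(y_{i+k})_{0\le i<m,\ 0\le k\le n}.
\end{equation}
Without noise, the numbers $e^{\lambda_j}$ are roots of $z^n+x_{n-1}z^{n-1}+\dots+x_0$ for every solution $x$. Noise enters both $A$ and $b$, so total least squares (\textsc{Tls}) \cite{GVL,VHV} is a natural tool. It was applied to \eqref{LP} by Rahman and Yu \cite{RY}, after the work of Kumaresan and Tufts \cite{KT}. Its truncated form (\textsc{Ttls}) coincides with the minimum-norm method of signal processing \cite{DD}.

Xie, Wei and Xiang \cite{XWX} proposed Algorithm \textsc{Rttls}, which replaces the \textsc{Svd} in \textsc{Ttls} by a randomized \textsc{Svd} \cite{HMT} with $l$ Gaussian vectors. They tested it on \eqref{LP} with $m=2n$ and $l=p+1$, and obtained about seven correct digits. That test has no noise, so $C$ has rank $p$ and the randomized \textsc{Svd} is exact. We ask what happens when $\sigma>0$: \emph{how much statistical accuracy does the randomization cost, and how large must $l$ be?}

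The error estimate in \cite{XWX} cannot answer this question. It treats $QQ^\T C$, where $Q$ is the computed basis, as a small perturbation of $C$. For fixed $\sigma$ and $l$, however, $\|C-QQ^\T C\|$ is of the same order as $\|C\|$; see Remark \ref{rem:lowrank}.

The deterministic methods have been studied at length. The Cram\'er--Rao bound for a frequency is of order $\sigma N^{-3/2}$ \cite{RB}. Hua and Sarkar \cite{HS} computed the variance of the Kumaresan--Tufts estimator to first order in $\sigma$, and Nekrutkin \cite{Nek} expanded the signal subspace for long records. More recently, Ding, Epperly, Lin and Zhang \cite{DELZ} proved that \textsc{Esprit} attains the rate $N^{-3/2}$, up to logarithms, at a fixed noise level. Fannjiang, Li and Liao \cite{FLL} proved the same for Gradient-\textsc{Music}. Both results use the exact dominant subspace of the data matrix. The possibility of using a randomized subspace is pointed out in \cite[Section 8.2]{FLL}, and Minster et al.\ \cite{MSKC} use one for system identification.

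For the randomized \textsc{Svd} of noisy matrices, Romanov \cite{Rom} analyzed a spiked model with $l$ proportional to the dimension. Zhang and Tang \cite{ZT} showed that $g$ multiplications by the matrix recover the usual subspace error bound of the exact \textsc{Svd}, up to logarithms, if the ratio of signal norm to noise norm is at least $N^\beta$ and $g\ge1+1/(2\beta)$. They also obtained row-wise normal approximations. Our problem lies at the edge of this condition, since $g=2$ and the ratio is about $\sqrt{N/\log N}$. Moreover, a subspace error of order $N^{-1/2}$ does not by itself locate the roots, because it allows a change of order one in the prediction polynomial.

In this paper, we find the asymptotic law of the error of \textsc{Rttls}. It is the error of \textsc{Ttls} plus an independent Student term with $l-p+1$ degrees of freedom (Theorem \ref{main}). At a fixed noise level, the rate $N^{-3/2}$ thus holds already for $l=p$, with no logarithmic loss. For undamped sinusoids and $m=2n$, randomization multiplies the variance of the limit law by
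\[
1+\frac{9\sigma^2}{|c_j|^2\,(l-p-1)}\qquad(l\ge p+2),
\]
and makes it infinite for $l=p$ and $l=p+1$. We also locate the noise level at which the algorithm fails (Theorem \ref{breakdown}), and show how to remove the extra term (Theorem \ref{corr}). The analysis allows damping, frequencies closer than the Rayleigh length, and noise growing with $N$. Unlike the bounds in \cite{DELZ,FLL}, it is asymptotic, with $p$ fixed.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_1=\sum_t|v_t|$. The symbols $X^\T$, $X^*$, $X^\dagger$ and $\sigma_i(X)$ denote the transpose, conjugate transpose, Moore--Penrose inverse and singular values of $X$. Convolution of vectors is denoted by $*$, the last coordinate vector of $\mathbb R^{n+1}$ by $e$, and $L=\log N$. All limits are for $N\to\infty$. The usual symbols $\OP$ and $\oP$ refer to the norm $\|\cdot\|$. A random quantity $X$ has \emph{exact order} $a$ if $X/a$ and $a/X$ are both $\OP(1)$. In the proofs we discard events whose probability tends to zero.

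Section 2 fixes the model and collects basic facts. Section 3 contains the perturbation results for \textsc{Ttls}, and Section 4 treats the randomized algorithm. The constants are evaluated for undamped sinusoids in Section 5, and Section 6 gives our conclusions.

\section{Preliminaries}

Let $m/n\to r\in(0,\infty)$, let $p$ be fixed and known, and let $|c_j|$ stay bounded away from $0$ and $\infty$. The exponents are
\[
\lambda_j=\ii\omega_j+\beta_j/n ,
\]
where the pairs $(\omega_j,\beta_j)\in(-\pi,\pi]\times\mathbb C$ are fixed and distinct. The nonreal terms of \eqref{model} occur in conjugate pairs. Exponents with the same $\omega_j$ form a cluster of diameter $O(1/N)$. We assume that
\begin{equation}\label{simple}
\text{for each $j$, either $\re\beta_j\ge0$, or $\omega_k\ne\omega_j$ for all $k\neq j$.}
\end{equation}
Undamped signals satisfy $\re\beta_j\ge0$ for all $j$. So do damped signals when the record is read backwards, as in \cite{KT}.

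The noise level $\sigma>0$ and the sampling size $l$, with $p\le l\le\min\{m,n\}$, may depend on $N$. We put
\begin{equation}\label{params}
\delta=\frac{\sigma}{\sqrt N},\qquad \kappa=\delta\sqrt L,\qquad \eta=\frac{\sigma^2}{\sqrt{lN}},
\qquad\text{and assume throughout that }\ \delta L^4\to0 .
\end{equation}

Split $C=C_0+E$ into its signal and noise parts. Write
\[
C_0=U_0\Sigma_0V_0^\T,\qquad C=U\Sigma V^\T+C_2 ,
\]
where the first formula is the compact \textsc{Svd} and $U\Sigma V^\T$ is the rank-$p$ truncated \textsc{Svd} of $C$. We use the notation
\[
P_0=V_0V_0^\T,\quad P=VV^\T,\quad \Pi_0=U_0U_0^\T,\quad \Pi=UU^\T,\quad H_0=C_0^\T C_0,\quad H_2=C_2^\T C_2,
\]
and
\[
w_0=(I-P_0)e,\qquad w=(I-P)e .
\]
The \textsc{Ttls} solution of \eqref{LP} is the shortest $x$ with $V^\T[x^\T,\,1]^\T=0$. Hence
\begin{equation}\label{xw}
[x_\ttls^\T,\ 1]^\T=w/(e^\T w).
\end{equation}
Let $\phi(\lambda)=(e^{\lambda k})_{k=0}^n$ and $\phi_j=\phi(\lambda_j)$. Up to a constant factor, $\phi(\lambda)^\T w$ is the prediction polynomial at $z=e^\lambda$. We denote by $\lambda_j^\ttls$ a zero of this function nearest to $\lambda_j$.

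The signal matrix has the Vandermonde factorization
\[
C_0=\Psi D\Phi^\T,\qquad \Psi=(e^{\lambda_ji})_{0\le i<m,\,1\le j\le p},\quad D={\rm diag}(c_j),\quad \Phi=[\phi_1,\dots,\phi_p].
\]
The $(j,k)$ entry of $\Phi^*\Phi/n$ tends to $\int_0^1e^{(\bar\beta_j+\beta_k)u}du$ if $\omega_j=\omega_k$, and is $O(1/n)$ otherwise. Distinct exponentials are linearly independent, so the limit matrix is positive definite. The same argument applies to $\Psi$. Thus $C_0$ has $p$ nonzero singular values, all of order $N$, and $P_0=\Phi\Phi^\dagger$. Since $P_0$ is real,
\begin{equation}\label{P0e}
P_0e=\frac1n\sum_{k=1}^pa_k\bar\phi_k\ \text{ with }a_k=O(1),\qquad \|P_0e\|\asymp N^{-1/2},\qquad \|w_0\|_1=O(1).
\end{equation}
Let $\psi_j^\T$ be the $j$th row of $\Psi^\dagger$. Then $\|\psi_j\|=O(N^{-1/2})$ and $\phi_j^\T C_0^\dagger=\psi_j^\T/c_j$. For every vector $v$ we therefore have
\begin{equation}\label{conv}
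\phi_j^\T C_0^\dagger Ev=\frac{\sigma}{c_j}\sum_{t=0}^{N-1}(\psi_j*v)_t\,\varepsilon_t .
\end{equation}

We shall use three standard facts about Gaussian matrices.
\begin{itemize}
\item[(G1)] If $M$ is fixed and $\Gamma$ is standard Gaussian with $k\ge1$ columns, then $\mathbb E\|M\Gamma\|_F^2=k\|M\|_F^2$.
\item[(G2)] For real $M$, we have $\sigma_k(M\Gamma)\ge\|M\|_F/2$ except with probability $2\cdot9^k\exp(-c\|M\|_F^2/\|M\|^2)$, where $c>0$ is absolute. This is Bernstein's inequality for $\|M\Gamma a\|^2$, applied on a $1/4$-net of unit vectors $a$; see \cite[Chapters 2 and 4]{Ver}.
\item[(G3)] Let $G$ be a $p\times l$ standard Gaussian matrix, $R=(GG^\T)^{1/2}$, and let $g\sim N(0,I_p)$ be independent of $G$. Then $\|R^{-1}\|=\OP(l^{-1/2})$ uniformly in $l\ge p$, and $R^{-1}g$ has the law of
\begin{equation}\label{tau}
\xi/\chi_{l-p+1},
\end{equation}
where $\xi\sim N(0,I_p)$ and $\chi_{l-p+1}^2$ is an independent chi-squared variable with $l-p+1$ degrees of freedom.
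\end{itemize}
The first part of (G3) follows from the law of large numbers and the almost sure invertibility of $R$. For the second, $R^{-1}g$ is spherically symmetric, and $g^\T g/g^\T(GG^\T)^{-1}g$ is $\chi^2_{l-p+1}$-distributed and independent of $g$ \cite[Theorem 3.2.12]{Mui}.

\section{Perturbation results}

We begin with a deterministic lemma which passes from coefficients to roots. Put
\[
f_0(\lambda)=\phi(\lambda)^\T w_0,\qquad d_j=f_0'(\lambda_j),
\]
and note that $f_0(\lambda_j)=0$. The proof contains a continuous version of Kumaresan's theorem \cite{Kum} that the extraneous roots lie inside the unit circle.

\begin{lemma}\label{roots}
We have $|d_j|\asymp N$. Suppose that $\|\tilde w-w_0\|=o(N^{-1/2})$, and let $\tilde\lambda_j$ be a zero of $\tilde f(\lambda)=\phi(\lambda)^\T\tilde w$ nearest to $\lambda_j$. Then
\[
\tilde\lambda_j-\lambda_j=-(1+o(1))\,\phi_j^\T P_0\tilde w/d_j .
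\]
If $\re\beta_j\ge0$ for all $j$, then for large $N$ the numbers $e^{\tilde\lambda_j}$ are the $p$ roots of largest modulus of $\sum_k\tilde w_kz^k$.
\end{lemma}

\begin{proof}
Fix $\omega\in\{\omega_1,\dots,\omega_p\}$ and let $J=\{k:\omega_k=\omega\}$. The coefficients in \eqref{P0e} solve the Gram system $\phi_j^\T P_0e=e^{\ii n\omega_j}e^{\beta_j}$, whose limit matrix is block diagonal. Hence $e^{-\ii n\omega}a_k$ converges for $k\in J$. It follows that, locally uniformly in $s\in\mathbb C$,
\begin{equation}\label{limF}
e^{-\ii n\omega}f_0(\ii\omega+s/n)\longrightarrow F(s)=e^s-\int_0^1e^{su}\,\overline{h(u)}\,du ,
\end{equation}
where $h$ is a linear combination of the functions $e^{\beta_ku}$, $k\in J$. Also $F(\beta_k)=0$ for $k\in J$.

Let $s_0$ be either a zero of $F$ different from these $\beta_k$, or a multiple zero equal to one of them. Solve $g'-s_0g=h$ with $g(1)=1$. Then $g$ is a linear combination of the $e^{\beta_ku}$, $k\in J$, and of $e^{s_0u}$ in the first case or $ue^{s_0u}$ in the second. In both cases the vanishing of $F$ gives $g(1)=\int_0^1g\bar h\,du$. Taking real parts, we get
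\[
1=\tfrac12\bigl(1-|g(0)|^2\bigr)-(\re s_0)\int_0^1|g|^2du,
\]
so $\re s_0<0$. In particular, $\beta_j$ is a simple zero if $\re\beta_j\ge0$. If $J=\{j\}$, it is simple because
\[
F'(\beta_j)=e^{\beta_j}\left(1-\frac{\int_0^1ue^{2u\re\beta_j}du}{\int_0^1e^{2u\re\beta_j}du}\right)\ne0 .
\]
By \eqref{simple} and \eqref{limF}, $|d_j|\asymp N$.

For bounded $s$ we have $\|\phi(\ii\omega+s/n)\|=O(\sqrt N)$, so \eqref{limF} also holds for $\tilde f$. Hurwitz's theorem gives $n(\tilde\lambda_j-\lambda_j)\to0$, and $\tilde f'=(1+o(1))d_j$ on the segment joining these two points. Since $\tilde f(\lambda_j)=\phi_j^\T P_0\tilde w$, the expansion follows.

For the last claim, put $z_k=e^{\lambda_k}$. Summing the geometric series in \eqref{P0e} gives, uniformly for $|z|\ge e^{-1/n}$,
\[
\Bigl|z^{-n}\sum_t\tilde w_tz^t-1\Bigr|\le\sum_{k=1}^p\frac{O(1)}{n\,|1-(z\bar z_k)^{-1}|}+o(1).
\]
Every root in this region is therefore of the form $e^{\ii\omega_k+s/n}$ with $s$ in a fixed disc. In that disc each function $F$ has finitely many zeros, and those other than its simple zeros $\beta_j$ have negative real part. By Hurwitz's theorem, all roots other than the $e^{\tilde\lambda_j}$ have modulus at most $e^{-c/n}$ for some fixed $c>0$. On the other hand, $|e^{\tilde\lambda_j}|\ge e^{-o(1)/n}$.
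\end{proof}

The lemma holds for every deterministic sequence $\tilde w$, so it also holds for random $\tilde w$ with $\oP$ in place of $o$.

Next we need to control single entries of singular vectors. We identify a vector $v$ with the trigonometric polynomial $v(\theta)=\sum_tv_te^{\ii t\theta}$, and set
\[
\nT v=\frac1{2\pi}\int_{-\pi}^{\pi}|v(\theta)|\,d\theta ,\qquad\text{so that}\quad \max_t|v_t|\le\nT v .
\]
Each column of $\Phi$ or $\Psi$ gives a geometric sum bounded by $O(\min\{N,|\theta+\omega_j|^{-1}\})$, the distance being taken modulo $2\pi$. Consequently,
\begin{equation}\label{flat0}
\nT v=O(L/\sqrt N)\,\|v\|\qquad\text{for $v$ in the range of $C_0$ or of $C_0^\T$.}
\end{equation}

\begin{lemma}\label{noise}
The noise matrix has the following properties.
\begin{itemize}
\item[(a)] $\|E\|=\OP(\kappa N)$, $\ \|E\|_F^2=(1+\oP(1))\sigma^2mn$, and $\|U_0^\T Ee\|=\OP(\sigma)$.
\item[(b)] The operator norms of $E$ and $E^\T$ with respect to $\nT{\cdot}$ are $\OP(\kappa NL)$.
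\item[(c)] $\|E^\T Ee\|=(1+\oP(1))\,\sigma^2\sqrt{mN}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M=\max_\theta|\varepsilon(\theta)|$. By Bernstein's inequality for trigonometric polynomials, $M$ is at most twice the maximum over $O(N)$ equally spaced points. A Gaussian union bound then gives $\mathbb EM^2=O(NL)$.

The entries of $Ev$ are consecutive Fourier coefficients of $\sigma\varepsilon(\theta)v(-\theta)$, and the same is true for $E^\T v$. Hence $\|E\|\le\sigma M$. Restriction to $O(N)$ consecutive coefficients is convolution with a modulated Dirichlet kernel, whose $L^1$ norm is $O(L)$. This proves (b). The rest of (a) holds because $\|E\|_F^2/\sigma^2$ has mean $m(n+1)$ and variance $O(N^3)$, and because $Ee\sim N(0,\sigma^2I_m)$.

For (c), the vector $a=E^\T Ee/\sigma^2$ has entries $a_k=\sum_{i<m}\varepsilon_{i+k}\varepsilon_{i+n}$. We have $\mathbb Ea_k^2=m$ for $k<n$ and $\mathbb Ea_n^2=m^2+2m$, so $\mathbb E\|a\|^2=mN+2m$. The Jacobian of the map $\varepsilon\mapsto a$ is a sum of two truncated correlation operators. Its norm is at most $M+M'$, where $M'=\max_\theta|\sum_{i<m}\varepsilon_{i+n}e^{\ii i\theta}|$ obeys the same bound as $M$. The Gaussian Poincar\'e inequality gives ${\rm Var}\|a\|=O(NL)$, and (c) follows.
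\end{proof}

By Weyl's inequality, the diagonal entries of $\Sigma$ are of order $N$ and $\|C_2\|\le\|E\|$. We also have the identities
\begin{equation}\label{ident}
(I-\Pi_0)U=(I-\Pi_0)EV\Sigma^{-1},\qquad (I-P_0)V=(I-P_0)E^\T U\Sigma^{-1},
\end{equation}
and $P_0V=C_0^\dagger(U\Sigma-EV)$. They imply
\begin{equation}\label{basic}
\|P-P_0\|+\|\Pi-\Pi_0\|=\OP(\kappa),\qquad V\Sigma^{-1}U^\T=C_0^\dagger+\OP(\kappa/N).
\end{equation}
On the particular vector $e$, the first bound improves by a factor of almost $\sqrt N$.

\begin{lemma}\label{det}
We have
\begin{equation}\label{wexp}
\|w-w_0\|=\OP(\kappa L/\sqrt N),\qquad P_0w=-C_0^\dagger Ew_0+\oP(\delta/\sqrt N).
\end{equation}
In particular, $\|Pe\|=\OP(N^{-1/2})$. Moreover,
\begin{equation}\label{H2}
\|H_2\|=\OP(\sigma^2NL),\qquad \tr H_2=(1+\oP(1))\sigma^2mn,\qquad \|H_2e\|=(1+\oP(1))\sigma^2\sqrt{mN}.
\end{equation}
\end{lemma}

\begin{proof}
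Let $u_i,v_i$ be the columns of $U,V$. Apply \eqref{flat0} and Lemma \ref{noise}(b) to $\sigma_i(C)u_i=C_0v_i+Ev_i$ and $\sigma_i(C)v_i=C_0^\T u_i+E^\T u_i$. This gives
\[
\nT{u_i}+\nT{v_i}\le\OP(L/\sqrt N)+\OP(\kappa L)\bigl(\nT{u_i}+\nT{v_i}\bigr).
\]
As $\kappa L\to0$, we get $\nT{v_i}=\OP(L/\sqrt N)$. We bound the last entries of $v_i$ and $E^\T Ev_i$ by their $\nT{\cdot}$ norms, and do the same for the columns of $V_0$. The result is
\begin{equation}\label{entry}
\|Pe\|=\OP(L/\sqrt N),\qquad \|V^\T E^\T Ee\|+\|V_0^\T E^\T Ee\|=\OP(\kappa^2L^3N^{3/2}).
\end{equation}

By \eqref{ident}, $U(U_0^\T U)^{-1}=U_0+U_1$ with $U_1=(I-\Pi_0)EV\Sigma^{-1}(U_0^\T U)^{-1}$. Since $U^\T Cw=0$ and $U_1^\T C_0=0$, we have $U_0^\T C_0w=-(U_0+U_1)^\T Ew$. Multiplication by $C_0^\dagger U_0$ gives
\[
P_0w=-C_0^\dagger Ew-C_0^\dagger U_0U_1^\T Ew .
\]
Using $w=e-Pe$, \eqref{entry} and Lemma \ref{noise}(a), we find
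\[
\|U_1^\T Ew\|\le\OP(N^{-1})\bigl(\|V^\T E^\T Ee\|+\|E\|\,\|U_0^\T Ee\|+\|E\|^2\|Pe\|\bigr)=\OP(\kappa^2L^3\sqrt N).
\]
Therefore
\begin{equation}\label{boot}
P_0w=-C_0^\dagger Ew_0+\OP(\kappa)\|w-w_0\|+\OP(\kappa^2L^3/\sqrt N).
\end{equation}
Here $\|C_0^\dagger Ew_0\|\le O(N^{-1})(\|U_0^\T Ee\|+\|E\|\,\|P_0e\|)=\OP(\kappa/\sqrt N)$. Also $w-w_0=P_0w-(I-P_0)Pe$, and the last term is $\OP(\kappa L/\sqrt N)$ by \eqref{basic} and \eqref{entry}. This proves the first part of \eqref{wexp}. Substituting it in \eqref{boot} proves the second, because $\kappa^2L^3=\delta^2L^4=o(\delta)$.

The first part of \eqref{H2} follows from $\kappa^2N^2=\sigma^2NL$. Weyl's inequalities give $\|E\|_F^2-2p\|E\|^2\le\tr H_2\le\|E\|_F^2$, which proves the second. Finally, by \eqref{basic},
\[
C_2=(I-\Pi)C(I-P)=(I-\Pi_0)E(I-P_0)+\OP(\kappa^2N).
\]
Hence
\[
\|H_2e-E^\T Ee\|\le\|E\|^2\|P_0e\|+\|E\|\,\|U_0^\T Ee\|+\|V_0^\T E^\T Ee\|+\OP(\kappa^3N^2)=\oP(\sigma^2N),
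\]
and Lemma \ref{noise}(c) completes the proof.
\end{proof}

We can now describe the error of the deterministic method.

\begin{theorem}\label{thmttls}
Let $\mu_j=\phi_j^\T C_0^\dagger Ew_0/d_j$. Then $\mu_j$ is a centered complex-valued Gaussian variable with $\mathbb E|\mu_j|^2\asymp\sigma^2N^{-3}$, and
\[
\lambda_j^\ttls-\lambda_j=\mu_j+\oP(\sigma N^{-3/2}).
\]
\end{theorem}

\begin{proof}
By \eqref{conv}, $\mu_j$ is Gaussian and $\mathbb E|\mu_j|^2=\sigma^2\|\psi_j*w_0\|^2/|c_jd_j|^2$. We have $\|\psi_j*w_0\|\le\|\psi_j\|\,\|w_0\|_1=O(N^{-1/2})$. For the reverse bound, differentiate
\[
\sum_t(\psi_j*w_0)_te^{\lambda t}=\Bigl(\sum_i(\psi_j)_ie^{\lambda i}\Bigr)f_0(\lambda)
\]
at $\lambda_j$, where the two factors equal $1$ and $0$. This gives $\sum_tte^{\lambda_jt}(\psi_j*w_0)_t=d_j$, so $|d_j|\le O(N^{3/2})\|\psi_j*w_0\|$. The expansion follows from Lemmas \ref{roots} and \ref{det}.
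\end{proof}

\begin{remark}
The term $\mu_j$ is the one given by classical first-order analysis as $\sigma\to0$ with $N$ fixed; compare \cite{HS}. Theorem \ref{thmttls} shows that it remains the leading term for all $\sigma^2=o(N/\log^8N)$.
\end{remark}

\section{Randomized algorithms for the \textsc{Tls}-Prony problem}

\subsection{Algorithm \textsc{Rttls} and a correction step}

Steps 1--4 below are Algorithm \textsc{Rttls} of \cite{XWX} with truncation parameter $p$, written in the form \eqref{xw}. Working with $[A,-b]$ instead of $[A,b]$ changes the sign of one row of $\Omega$, which has no effect on its law. Step 6 is an optional Gauss--Newton step for the \textsc{Music} residual \cite{Sch}. We write $\dot\phi=d\phi/d\lambda$.

\begin{algorithm}[Randomized \textsc{Tls}-Prony method]\ 
\begin{itemize}
\item[1.] Draw a standard Gaussian $\Omega\in\mathbb R^{(n+1)\times l}$, independently of the data.
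\item[2.] Compute an orthonormal basis $Q$ of the range of $C\Omega$.
\item[3.] Compute the $p$ leading right singular vectors $\hat V$ of $Z=Q^\T C$, and let $\hat P=\hat V\hat V^\T$.
\item[4.] Set $\hat w=(I-\hat P)e$ and $[x_\rttls^\T,\,1]^\T=\hat w/(e^\T\hat w)$.
\item[5.] Find the signal roots $e^{\hat\lambda}$ of the polynomial $\sum_k\hat w_kz^k$.
\item[6.] (Optional.) Replace each $\hat\lambda$ by
$\displaystyle\hat\lambda-\frac{\dot\phi(\hat\lambda)^*(I-\hat P)\phi(\hat\lambda)}{\|(I-\hat P)\dot\phi(\hat\lambda)\|^2}$.
\end{itemize}
\end{algorithm}

For the analysis, $\lambda_j^\rttls$ denotes a zero of $\phi(\lambda)^\T\hat w$ nearest to $\lambda_j$, and $\lambda_j^{\rm corr}$ denotes the result of applying Step 6 to it. When all $\re\beta_j\ge0$, Theorem \ref{main} shows that Step 5 finds these zeros by selecting the $p$ roots of largest modulus.

\subsection{Computational complexity}

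The data enter through $l$ products with $C$ and $l$ products with $C^\T$. With the fast Fourier transform, Steps 1--4 take $O(lN\log N+l^2N)$ operations. Step 5 is the same as in the deterministic method, and we do not study its cost. Step 6 takes $O(p^2N)$ operations and uses only $\hat V$ and the roots.

\subsection{Error estimates}

In this subsection we assume, in addition to \eqref{params}, that
\begin{equation}\label{etacond}
\eta L^4\to0 .
\end{equation}
The first lemma describes the computed subspace without requiring $QQ^\T C$ to be close to $C$.

Condition on the data. Let $G=V^\T\Omega$ and $R=(GG^\T)^{1/2}$, and choose an orthogonal matrix $O_1$, depending only on $G$, with $GO_1=[R,\,0]$. Write $(I-P)\Omega O_1=[X,\,Y]$, where $X$ has $p$ columns. Then $R,X,Y$ are independent, and $X,Y$ are distributed as $I-P$ times standard Gaussian matrices. Let $\Pi_Y$ be the orthogonal projector onto the range of $C_2Y$, with $\Pi_Y=0$ if $l=p$. Define
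\[
H_Y=C_2^\T\Pi_YC_2,\qquad S=H_2-H_Y,\qquad \Delta_0=SXR^{-1}\Sigma^{-2}.
\]
Both $H_Y$ and $S$ lie between $0$ and $H_2$ in the semidefinite order, and neither depends on $X$ or $R$.

\begin{lemma}\label{sketch}
The range of $\hat V$ is the range of $V+\Delta$, where $V^\T\Delta=0$ and $\|\Delta\|=\OP(\eta\sqrt L)$. For every deterministic sequence of unit vectors $a\in\mathbb C^{n+1}$,
\begin{equation}\label{direction}
\|a^\T\Delta_0\|=\OP(\eta L/\sqrt N),\qquad \|a^\T(\Delta-\Delta_0)\|=\oP(\eta/\sqrt N).
\end{equation}
\end{lemma}

\begin{proof}
We have $C\Omega O_1=[U\Sigma R+C_2X,\ C_2Y]$. Hence $QQ^\T=\Pi_Y+W(W^\T W)^{-1}W^\T$, where $W=U\Sigma R+(I-\Pi_Y)C_2X$. Since $U^\T C_2=0$,
\[
C^\T W=(V+\Delta_0)\Sigma^2R,\qquad W^\T W=R\Sigma^2R+X^\T SX .
\]
This gives the exact decomposition
\begin{equation}\label{ZZ}
Z^\T Z=(V+\Delta_0)K(V+\Delta_0)^\T+H_Y,\qquad K^{-1}=\Sigma^{-2}+\Sigma^{-2}R^{-1}X^\T SXR^{-1}\Sigma^{-2}.
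\end{equation}
By (G1) and \eqref{H2}, $\|X^\T SX\|=\OP(\sigma^2N^2)$. Since $\|S\|_F^2\le\|H_2\|\tr H_2$, we also have $\|SX\|=\OP(\sigma^2N^{3/2}\sqrt L)$. With (G3), these bounds give
\[
\|\Delta_0\|=\OP(\eta\sqrt L),\qquad \rho:=\|H_2\|\,\|K^{-1}\|=\OP\bigl(L(\delta^2+\eta^2)\bigr).
\]
In particular, we may assume $\rho\le1/2$.

Let $\hat\Lambda$ be the diagonal matrix of the $p$ largest eigenvalues of $Z^\T Z$. As $V^\T\Delta_0=0$, we have $(V+\Delta_0)^\T(V+\Delta_0)\succeq I$, so $\|\hat\Lambda^{-1}\|\le\|K^{-1}\|$. The other eigenvalues are at most $\|H_2\|$, so $\hat P$ is uniquely defined.

Put $B=V^\T\hat V$ and $\hat V_2=(I-P)\hat V$. Multiplying $Z^\T Z\hat V=\hat V\hat\Lambda$ by $V^\T$ gives $K(V+\Delta_0)^\T\hat V=B\hat\Lambda$. Multiplying it by $I-P$ then gives $\hat V_2=\Delta_0B+H_Y\hat V_2\hat\Lambda^{-1}$. Thus $\|\hat V_2\|\le2\|\Delta_0\|$. Since $B^\T B=I-\hat V_2^\T\hat V_2$, we may assume $\|B^{-1}\|\le2$. Then $\hat V=(V+\Delta)B$, where
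\[
\Delta=\hat V_2B^{-1}=\Delta_0+\sum_{k\ge1}H_Y^k\Delta_0B\hat\Lambda^{-k}B^{-1},\qquad \|\Delta\|\le4\|\Delta_0\| .
\]

For \eqref{direction}, let $\xi_k=\|a^\T H_Y^kSX\|/\|H_2\|^{k+1}$. Conditioning also on $Y$ and using (G1), we get $\mathbb E\xi_k\le\sqrt p$ for all $k\ge0$. Put $\alpha=\|H_2\|\,\|R^{-1}\Sigma^{-2}\|=\OP(\eta L/\sqrt N)$. Then $\|a^\T\Delta_0\|\le\alpha\xi_0$, and
\[
\|a^\T(\Delta-\Delta_0)\|\le2\alpha\sum_{k\ge1}\rho^k\xi_k\le4\alpha\rho\sum_{k\ge1}2^{-k}\xi_k .
\]
The last sum is $\OP(1)$, and $\rho L=\oP(1)$.
\end{proof}

\begin{lemma}\label{what}
We have $\|\hat w-w\|=\OP(\eta L/\sqrt N)$. There is a random vector $\tau\in\mathbb R^p$ with the law \eqref{tau}, independent of the data, such that
\begin{equation}\label{whatexp}
P_0(\hat w-w)=-\sigma^2\sqrt{mN}\,V_0\Sigma_0^{-2}\tau+\oP\bigl((\delta+\eta)/\sqrt N\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By Lemmas \ref{det} and \ref{sketch}, $\|\hat Pe\|\le\|(V+\Delta)^\T e\|=\OP(N^{-1/2})$. Since $\|(I-P)\hat P\|\le\|\Delta\|$,
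\[
(I-P)(\hat w-w)=-(I-P)\hat Pe=\OP(\eta\sqrt{L/N}).
\]
From $V^\T w=0$ and $(V+\Delta)^\T\hat w=0$ we obtain
\[
V^\T(\hat w-w)=-\Delta^\T e+\Delta^\T(I-P)\hat Pe=-\Delta_0^\T e+\oP(\eta/\sqrt N).
\]
This proves the first claim. As $\|P-P_0\|L=\oP(1)$, it also gives
\begin{equation}\label{step}
P_0(\hat w-w)=-V\Sigma^{-2}R^{-1}X^\T Se+\oP(\eta/\sqrt N).
\end{equation}

The vector $Se$ lies in the range of $I-P$. So $X^\T Se=\|Se\|\,g$, where $g\sim N(0,I_p)$ is independent of the data, of $Y$ and of $R$. By \eqref{basic}, $V\Sigma^{-2}V^\T=H_0^\dagger+\OP(\kappa/N^2)$ and $V=V_0O_2+\OP(\kappa)$, where $O_2$ is an orthogonal polar factor of $V_0^\T V$. Hence
\[
V\Sigma^{-2}=V_0\Sigma_0^{-2}O_2+\OP(\kappa/N^2).
\]
Set $\tau=O_2R^{-1}g$. Given the data, $\tau$ has the law \eqref{tau} by (G3) and spherical symmetry. Thus it is independent of the data. It remains to replace $\|Se\|$ by $\sigma^2\sqrt{mN}$.

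If $l=p$, then $Se=H_2e$. If $p<l\le N/L^2$, then (G1), (G2) and \eqref{H2} give
\[
\|H_Ye\|\le\frac{\|C_2\|\,\|Y^\T H_2e\|}{\sigma_{l-p}(C_2Y)}=\OP\bigl(\sqrt{lL/N}\bigr)\|H_2e\|=\oP(\sigma^2N).
\]
In both cases $\|Se\|=(1+\oP(1))\sigma^2\sqrt{mN}$, and \eqref{whatexp} follows. If $l>N/L^2$, then $\eta L\le\delta^2L^2=o(\delta)$. In that case the leading terms of \eqref{whatexp} and \eqref{step} are both $\oP(\delta/\sqrt N)$, so \eqref{whatexp} holds again.
\end{proof}

Combining these lemmas gives our main result.

\begin{theorem}\label{main}
Assume \eqref{simple}, \eqref{params} and \eqref{etacond}. Let $\mu_j$ be as in Theorem \ref{thmttls}, and let
\[
\gamma_j=\sqrt{mN}\;\Sigma_0^{-2}V_0^\T\phi_j/d_j\in\mathbb C^p,\qquad\text{so that}\quad\|\gamma_j\|\asymp N^{-3/2}.
\]
There is a vector $\tau$, independent of the data and distributed as $\xi/\chi_{l-p+1}$, such that for $j=1,\dots,p$,
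\begin{equation}\label{law}
\lambda_j^\rttls-\lambda_j=\mu_j+\sigma^2\gamma_j^\T\tau+\oP\Bigl(\bigl(\sigma+\sigma^2/\sqrt l\,\bigr)N^{-3/2}\Bigr).
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $|\lambda_j^\rttls-\lambda_j|$ has exact order $(\sigma+\sigma^2/\sqrt l\,)N^{-3/2}$.
\item[(b)] $\lambda_j^\rttls-\lambda_j^\ttls=\oP(\sigma N^{-3/2})$ if and only if $l/\sigma^2\to\infty$.
\item[(c)] If all $\re\beta_j\ge0$, then with probability tending to one the numbers $\exp(\lambda_j^\rttls)$ are the $p$ roots of largest modulus of the computed polynomial.
\end{itemize}
\end{theorem}

\begin{proof}
Lemmas \ref{det} and \ref{what} give $\|\hat w-w_0\|=\oP(N^{-1/2})$ and
\[
P_0\hat w=-C_0^\dagger Ew_0-\sigma^2\sqrt{mN}\,V_0\Sigma_0^{-2}\tau+\oP\bigl((\delta+\eta)/\sqrt N\bigr).
\]
We have $\|V_0^\T\phi_j\|=\|\phi_j\|\asymp\sqrt N$ and $|d_j|\asymp N$. This gives the order of $\gamma_j$, and Lemma \ref{roots} yields \eqref{law} and (c).

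Represent $\tau$ in law as in \eqref{tau}, and condition on $\chi^2=\chi^2_{l-p+1}$. Then $\mu_j$ and $\sigma^2\gamma_j^\T\tau$ are independent centered Gaussian variables, with second moments of order $\sigma^2N^{-3}$ and $\sigma^4N^{-3}/\chi^2$. The real or the imaginary part of such a variable carries at least half of its second moment. Its modulus therefore has the exact order of its root mean square. Since $\chi^2$ has exact order $l$, we obtain (a).

By \eqref{law} and Theorem \ref{thmttls}, $\lambda_j^\rttls-\lambda_j^\ttls$ is a term of exact order $\eta/N$ plus $\oP((\delta+\eta)/N)$. This is $\oP(\delta/N)$ precisely when $\eta/\delta=\sigma/\sqrt l\to0$, which proves (b).
\end{proof}

Student laws also occur for least squares with a Gaussian row sketch \cite{AAR}, through the same Wishart identity (G3).

\begin{remark}\label{rem:lowrank}
Let $\sigma$ and $l$ be fixed. By \eqref{ZZ},
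\[
\|C-QQ^\T C\|^2\ge\|V^\T(C^\T C-Z^\T Z)V\|=\bigl\|\Sigma\bigl(I-(I+\Theta)^{-1}\bigr)\Sigma\bigr\|,
\]
where $\Theta=\Sigma^{-1}R^{-1}X^\T SXR^{-1}\Sigma^{-1}$. Now $\tr S\ge\tr H_2-l\|H_2\|$ is of order $N^2$, and (G2) gives $X^\T SX\succeq\frac14(\tr S)I$. Thus $\|\Theta^{-1}\|=\OP(1)$, and $\|C-QQ^\T C\|$ has the same exact order $N$ as $\|C\|$. Nevertheless, \eqref{P0e} and Lemmas \ref{det} and \ref{what} give
\[
\|x_\rttls-x_\ttls\|/\|x_\ttls\|=\OP(L/\sqrt N).
\]
The reason is visible in \eqref{ZZ}. The large error is in the factor $K$, whereas the solution depends only on the dominant subspace.
\end{remark}

\subsection{Breakdown under large noise}

For fixed $l$, condition \eqref{etacond} reads $\sigma^2=o(\sqrt N/\log^4N)$. We now show that this range is sharp up to the logarithm. Beyond it, no root at all lies within $O(1/N)$ of the true one, so no rule for selecting roots can help.

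\begin{theorem}\label{breakdown}
Let $l$ be fixed, let \eqref{simple} and \eqref{params} hold, and let $\sigma^2/\sqrt N\to\infty$. Then, in probability,
\[
N|\lambda_j^\rttls-\lambda_j|\to\infty,\qquad\text{while}\qquad N|\lambda_j^\ttls-\lambda_j|\to0 .
\]
\end{theorem}

\begin{proof}
The second limit follows from Theorem \ref{thmttls}. For the first, let $H=C^\T C$. The range of $\hat P$ lies in that of $H\Omega$, so
\[
\|\hat Pa\|\le\|\Omega^\T Ha\|/\sigma_l(H\Omega)\qquad\text{for every }a .
\]
Since $(I-P)H=H_2$, we have $\sigma_l(H\Omega)\ge\sigma_l(H_2\Omega)$. Using $\|H_2\|_F\ge\tr H_2/\sqrt{n+1}$, \eqref{H2} and (G2), we get $1/\sigma_l(H\Omega)=\OP(\sigma^{-2}N^{-3/2})$. By Lemma \ref{det},
\[
\|He\|\le\|\Sigma\|^2\|Pe\|+\|H_2e\|=\OP(N^{3/2}+\sigma^2N)=\OP(\sigma^2N).
\]
Hence (G1) gives $\|\hat Pe\|=\OP(N^{-1/2})$.

Fix $s_*>0$. We can expand $\phi(\lambda_j+s/n)=\sum_kb_ks^k/k!$ with deterministic vectors $b_k$ satisfying $\|b_k\|\le\|\phi_j\|$. Given the data, the expectation of $\sup_{|s|\le s_*}\|\Omega^\T H\phi(\lambda_j+s/n)\|$ is thus at most $e^{s_*}\sqrt l\,\|H\|\,\|\phi_j\|=\OP(N^{5/2})$. Therefore
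\[
\sup_{|s|\le s_*}\bigl|\phi(\lambda_j+s/n)^\T\hat Pe\bigr|\le\|\hat Pe\|\sup_{|s|\le s_*}\|\hat P\phi(\lambda_j+s/n)\|=\OP(\sqrt N/\sigma^2).
\]
So $\phi(\lambda_j+s/n)^\T\hat w=e^{\ii n\omega_j+\beta_j+s}+\oP(1)$ uniformly for $|s|\le s_*$. With probability tending to one, this function has no zero in the disc.
\end{proof}

\subsection{Error of the corrected estimate}

By \eqref{direction}, the sketch error is small in every fixed direction. It matters in \textsc{Tls} because the vector $w_0$, which is close to $e$, responds weakly to a change of exponent: $|d_j|\asymp N\|w_0\|$. Step 6 uses instead an approximation of
\[
\nu_j=(I-P_0)\dot\phi(\lambda_j).
\]
The Gram matrix argument of Section 2, with the function $ue^{\beta_ju}$ added, shows that $\|\nu_j\|\asymp N^{3/2}$. Hence $\nu_j^*\dot\phi(\lambda_j)\asymp N^{3/2}\|\nu_j\|$.

\begin{theorem}\label{corr}
In addition to the assumptions of Theorem \ref{main}, let $\sigma^3L=o(l\sqrt N)$. Then
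\begin{equation}\label{correxp}
\lambda_j^{\rm corr}-\lambda_j=\frac{\phi_j^\T C_0^\dagger E\bar\nu_j}{\|\nu_j\|^2}+\oP(\sigma N^{-3/2}).
\end{equation}
The leading term is Gaussian, is $\OP(\sigma N^{-3/2})$, and depends neither on $\Omega$ nor on $l$. In particular, this holds for $l=p$ at every fixed noise level.
\end{theorem}

\begin{proof}
Put $\vartheta=(\delta+\eta)\sqrt L$ and $\hat\lambda=\lambda_j^\rttls$. The extra assumption says that $\eta^2L=o(\delta)$, so $\vartheta^2=o(\delta)$. We know that $\hat\lambda-\lambda_j=\OP(\vartheta/N)$ and $\|\hat P-P_0\|=\OP(\vartheta)$. It follows that
\begin{gather*}
\phi(\hat\lambda)=\phi_j+(\hat\lambda-\lambda_j)\dot\phi(\hat\lambda)+\OP(\vartheta^2\sqrt N),\\
(I-\hat P)\dot\phi(\hat\lambda)=\nu_j+\OP(\vartheta N^{3/2}),\qquad (I-\hat P)\phi_j=\OP(\vartheta\sqrt N).
\end{gather*}
Substituting these in Step 6 and using $\nu_j^*\phi_j=0$, we get
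\[
\lambda_j^{\rm corr}-\lambda_j=\nu_j^*\hat P\phi_j/\|\nu_j\|^2+\OP(\vartheta^2/N).
\]
Next, $\hat P=P+\Delta V^\T+V\Delta^\T+O(\|\Delta\|^2)$. Apply \eqref{direction} in the directions of $\bar\nu_j$ and $\phi_j$, and note that $\eta L/\sqrt N\le\delta^2L\le\vartheta^2$. This shows that replacing $\hat P$ by $P$ costs only $\OP(\vartheta^2/N)$. By \eqref{ident} and \eqref{basic},
\[
(I-P_0)P=(I-P_0)E^\T(C_0^\dagger)^\T+\OP(\kappa^2),
\]
which gives \eqref{correxp}. The size of the leading term follows from \eqref{conv} and $\|\psi_j*\bar\nu_j\|\le\|\psi_j\|\,\|\nu_j\|_1=O(\|\nu_j\|)$.
\end{proof}

\section{An example}

We now evaluate the constants for undamped sinusoids with fixed frequencies. Let $\zeta$ be a circular complex Gaussian variable with $\mathbb E|\zeta|^2=1$, independent of $\chi_{l-p+1}$, and let $\Rightarrow$ denote convergence in distribution.

\begin{corollary}\label{sinus}
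Suppose that all $\beta_k=0$, that $m\ge n$, and that $\sigma$, $l$ and the $c_k$ are fixed. For an index $j$ with $0<\omega_j<\pi$, put $s_N^2=8\sigma^2/(3|c_j|^2m^2n)$. Then
\begin{gather*}
\frac{\lambda_j^\ttls-\lambda_j}{s_N}\Rightarrow\zeta,\qquad\qquad
\frac{\lambda_j^{\rm corr}-\lambda_j}{s_N}\Rightarrow\sqrt{\frac9{10}}\;\zeta,\\
\frac{\lambda_j^\rttls-\lambda_j}{s_N}\Rightarrow\left(1+\frac{3r(r+1)}2\cdot\frac{\sigma^2}{|c_j|^2\chi^2_{l-p+1}}\right)^{1/2}\zeta .
\end{gather*}
\end{corollary}

\begin{proof}
Put $z_k=e^{\ii\omega_k}$. Here $\Phi^*\Phi=nI+O(1)$ and $\Psi^*\Psi=mI+O(1)$. Uniformly in $t$, we obtain
\begin{gather*}
(\psi_j)_t=\frac{z_j^{-t}}m+O(N^{-2}),\qquad (\nu_j)_t=\Bigl(t-\frac n2\Bigr)z_j^t+O(1),\\
(w_0)_t=\mathbf 1_{t=n}-\frac1n\sum_kz_k^{n-t}+O(N^{-2}).
\end{gather*}
In particular, $d_j=nz_j^n/2+O(1)$ and $\|\nu_j\|^2\sim n^3/12$. Geometric sums involving two different frequencies are bounded. Hence
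\[
(\psi_j*w_0)_t=\frac{z_j^{n-t}h_t}m+O(N^{-2}),\qquad (\psi_j*\bar\nu_j)_t=\frac{z_j^{-t}\tilde h_t}m+O(1),
\]
where
\[
(h_t,\ \tilde h_t)=\begin{cases}\bigl(-t/n,\ -t(n-t)/2\bigr),&0\le t<n,\\ (0,\ 0),&n\le t<m,\\ \bigl((t-m)/n,\ (t-m)(N-t)/2\bigr),&m\le t<N.\end{cases}
\]
We have $\sum h_t^2\sim2n/3$ and $\sum\tilde h_t^2\sim n^5/60$. By \eqref{conv}, $\mathbb E|\mu_j|^2\sim s_N^2$, and the leading term of \eqref{correxp} has second moment asymptotic to
\[
\frac{12\sigma^2}{5|c_j|^2m^2n}=\frac9{10}s_N^2 .
\]
Since $z_j^2\ne1$, summation by parts gives $\sum z_j^{-2t}h_t^2=O(1)$ and $\sum z_j^{-2t}\tilde h_t^2=O(n^4)$. Both Gaussian limits are therefore circular.

For the Student term, $H_0=\Phi D\Psi^\T\bar\Psi\bar D\Phi^*$ gives $H_0\phi_j=mn|c_j|^2\phi_j+O(N^{3/2})$. Thus
\[
V_0\gamma_j=\frac{\sqrt{mN}}{d_j}H_0^\dagger\phi_j=\frac{\sqrt{mN}}{d_jmn|c_j|^2}\bigl(\phi_j+O(N^{-1/2})\bigr).
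\]
As $\phi_j^\T\phi_j=O(1)$, we get $\gamma_j^\T\gamma_j=o(\|\gamma_j\|^2)$, so $\gamma_j^\T\xi$ is asymptotically circular too. Finally,
\[
\frac{\sigma^4\|\gamma_j\|^2}{s_N^2}\sim\frac{4\sigma^4N}{mn^3|c_j|^4s_N^2}=\frac{3mN}{2n^2}\cdot\frac{\sigma^2}{|c_j|^2}\longrightarrow\frac{3r(r+1)}2\cdot\frac{\sigma^2}{|c_j|^2}.
\]
The three limits now follow from Theorems \ref{thmttls}, \ref{main} and \ref{corr}.
\end{proof}

The mean of $1/\chi^2_{l-p+1}$ is $1/(l-p-1)$ for $l\ge p+2$, and is infinite otherwise. Table \ref{tab} evaluates the resulting formula for the shape $m=2n$ used in \cite{XWX}. The sampling size $l=p+1$, which is ample without noise, is the largest one for which the limit law has infinite variance. With Step 6, the choice $l=p$ already gives a smaller limiting variance than \textsc{Ttls} with the exact \textsc{Svd}.

\begin{table}[ht]\centering
\begin{tabular}{cccccc}\hline
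$|c_j|^2/\sigma^2$ & $l=p,\ p+1$ & $l=p+2$ & $l=p+4$ & $l=p+10$ & With Step 6, any $l\ge p$\\ \hline
100 & $\infty$ & 1.09 & 1.03 & 1.01 & 0.9\\
10 & $\infty$ & 1.9 & 1.3 & 1.1 & 0.9\\
1 & $\infty$ & 10 & 4 & 2 & 0.9\\ \hline
\end{tabular}
\caption{\label{tab}Variance of the limit law relative to \textsc{Ttls} for $m=2n$. The entries are values of the formulas in Corollary \ref{sinus}, not simulation results.}
\end{table}

\section{Conclusion}

We have found the statistical cost of randomization in the \textsc{Tls}-Prony method. At a fixed noise level, \textsc{Rttls} attains the optimal rate $N^{-3/2}$ without oversampling or power iteration. Within the range of Theorem \ref{main}, it agrees with \textsc{Ttls} to leading order exactly when $l/\sigma^2\to\infty$. For fixed $l$ it fails once $\sigma^2$ is much larger than $\sqrt N$. At moderate noise levels, one correction step removes the effect of the sketch. Our proofs use Gaussian noise, a fixed and known number of exponentials, and damping rates of order at most $1/N$. Versions with growing $p$, and the adaptive choice of the rank, remain open.

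\end{document}
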